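# A One-Step Proof of the Global Rate of Direct Search Based on Probabilistic Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with random polling directions can minimize a smooth function using very few evaluations per iteration. Gratton, Royer, Vicente, and Zhang proved a global rate for this method that fails with exponentially small probability. They assume that the objective is bounded below and has a Lipschitz gradient, that the forcing function obeys a mild growth condition, and that a descent direction is polled with conditional probability above an explicit threshold. For a quadratic forcing function, the rate is $1/\sqrt{k}$.

We give a short, self-contained proof of their theorem, with the same hypotheses and the same constants. The analysis of the algorithm is reduced to one inequality, which bounds the change of an explicit potential over a single iteration. The theorem follows by summing this inequality and applying Markov's inequality. Under the same assumptions, the potential also gives a bound on the expected number of iterations and almost-sure convergence of a subsequence of gradients to zero.

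**Keywords:** Derivative-free optimization, direct search, probabilistic descent, global rates, potential functions.

## 1 Introduction

Direct-search methods minimize a function by comparing its values at a few points around the current iterate [6, 16]. The step size grows when one of these points gives sufficient decrease and shrinks otherwise. In the deterministic theory, the polling directions must positively span $\mathbb{R}^n$, so an iteration may cost $n+1$ evaluations or more.

Gratton, Royer, Vicente, and Zhang [10], building on [2], showed that much less is needed. It suffices that some polling direction make a uniformly acute angle with the negative gradient with probability at least $p$, given the past, where $p$ exceeds a threshold $p_0$ fixed by the step size update. Their main result, Theorem 4.1 of [10], is a global rate with an exponential tail bound. (We use the numbering of the version of [10] dated January 22, 2015.) For smooth objectives bounded below and a quadratic forcing function, it says that the smallest gradient norm after $k$ iterations is $\mathcal{O}(1/\sqrt{k})$, except with probability exponentially small in $k$.

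The difficulty is that the step size has no deterministic lower bound, so a good direction may produce almost no decrease. The proofs known to us for this and similar methods handle it by arguments about the whole run. In [10], the run is cut into blocks between successful iterations in order to sum a series. The iterations are then classified by step size, and the updates are multiplied up to the last iteration with a small step. This scheme was carried over to trust regions [11] and to random subspaces [17]. The analyses in [4, 15] sort the iterations into several classes and compare their sizes. Those in [3, 7, 9] bound the expected number of iterations through a renewal-reward process built from the step sizes.

In this paper we replace these arguments by a computation on one iteration. Let $z_l$ be $1$ if iteration $l$ polls a good direction and $0$ otherwise. We write down a non-negative potential $w_l$ such that, on every realization,

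$$w_l-w_{l+1}\;\ge\;z_l-p_0$$

whenever the gradient norm exceeds the tolerance. A good direction always pays: through a merit function when the step size is large, and through the logarithm of the step size when it is small. Since $z_l$ has conditional mean at least $p>p_0$, this cannot go on for long. The complete argument consists of Lemma 3.1 and the proof of Theorem 3.1, and it invokes no result from [10].

The ingredients have precedents. Adding a power of the step size to the objective is standard in the analysis of stochastic trust-region and direct-search methods [3, 5, 7, 9]. Potentials with a logarithmic step size penalty were used by Akimoto, Auger, and Glasmachers [1] for the (1+1) evolution strategy. The closest such work is that of He [13], who bounds the expected hitting time of that strategy on smooth nonconvex functions, using a two-sided logarithmic penalty and three step size regimes. Passing from a drift to an exponential tail is classical [12]. Our contribution is the particular combination of a merit function with a one-sided logarithm, weighted so that the drift inequality holds on every realization and returns the exact constants of [10]. We have not found this argument in the literature.

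Section 2 sets up the algorithm and the assumptions. Section 3 proves the one-step inequality and the global rate. Section 4 compares the proof with the original one and draws two further consequences, and Section 5 concludes.

## 2 Direct search and probabilistic descent

The setting is that of [10]. We minimize $f:\mathbb{R}^n\to\mathbb{R}$ by the following method.

**Algorithm 2.1 (Direct search)** *The data are $x_0\in\mathbb{R}^n$, step sizes $0<\alpha_0<\alpha_{\max}\le\infty$, factors $0<\theta<1\le\gamma$, and a forcing function $\rho:(0,\infty)\to(0,\infty)$. Iteration $k=0,1,\ldots$ has two steps.*

**Poll step.** *Take a finite set $D_k$ of directions and test them, in some order, for*

$$f(x_k+\alpha_kd)\;<\;f(x_k)-\rho(\alpha_k).$$

*If some $d\in D_k$ passes, the iteration is successful and $x_{k+1}=x_k+\alpha_kd$ for the first such $d$. If none does, $x_{k+1}=x_k$.*

**Step size update.** *Put $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$ after a success and $\alpha_{k+1}=\theta\alpha_k$ otherwise.*

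Since $\alpha_k\le\alpha_{\max}$, we always have $\theta\alpha_k\le\alpha_{k+1}\le\gamma\alpha_k$.

### 2.1 Assumptions and constants

The following are Assumptions 2.1–2.3 and 4.1 of [10]. They are in force in all the results below.

**Assumption 2.1** *The function $f$ is differentiable, $f\ge f_{\rm low}>-\infty$, and $\nabla f$ is Lipschitz continuous with constant $\nu>0$.*

**Assumption 2.2** *The function $\rho$ is non-decreasing and $\rho(\alpha)/\alpha\to0$ as $\alpha\to0^+$.*

**Assumption 2.3** *All polling directions have unit norm.*

**Assumption 2.4** *For some constants $0<\bar\theta<1\le\bar\gamma$ and all $\alpha>0$, one has $\rho(\theta\alpha)\le\bar\theta\rho(\alpha)$ and $\rho(\gamma\alpha)\le\bar\gamma\rho(\alpha)$.*

For instance, $\rho(\alpha)=c\,\alpha^q$ with $c>0$ and $q>1$ is admissible. The bounds are expressed in terms of

$$p_0=\frac{\ln\theta}{\ln(\gamma^{-1}\theta)},\qquad \beta=\frac{\bar\gamma}{1-\bar\theta}\left[\rho(\gamma^{-1}\alpha_0)+f(x_0)-f_{\rm low}\right],$$

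and of the function

$$\varphi(t)=\inf\left\{\alpha>0:\ \frac{\rho(\alpha)}{\alpha}+\frac{\nu\alpha}{2}\ge t\right\},\qquad t>0,$$

which is positive by Assumption 2.2. It helps to read $p_0$ as a logarithm in base $\gamma/\theta>1$:

$$p_0=\log_{\gamma/\theta}(1/\theta),\qquad 1-p_0=\log_{\gamma/\theta}\gamma. \tag{1}$$

### 2.2 Probabilistic descent

The polling sets are realizations of random sets $\mathfrak{D}_k$, while $x_0$ and $\alpha_0$ are deterministic. We write $g_k=\nabla f(x_k)$ and use capital letters for the random variables behind $g_k$ and similar quantities.

Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $\mathfrak{D}_0,\ldots,\mathfrak{D}_{k-1}$, with $\mathcal{F}_0$ trivial. As in [10], the $k$-th iterate and step size are determined by the earlier polling sets, and so are $\mathcal{F}_k$-measurable. If the polling order uses additional randomness, one enlarges $\mathcal{F}_k$ as in [14], and nothing below changes.

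Fix $\kappa>0$. Let $z_k=1$ if some $d\in D_k$ satisfies $d^\top g_k\le-\kappa\|g_k\|$, and let $z_k=0$ otherwise. In the notation of [10], $Z_k$ is the indicator of the event $\{\mathrm{cm}(\mathfrak{D}_k,-G_k)\ge\kappa\}$. It is $\mathcal{F}_{k+1}$-measurable.

**Definition 2.1** *The sequence $\{\mathfrak{D}_k\}$ is $p$-probabilistically $\kappa$-descent if $\mathbb{P}(Z_k=1\mid\mathcal{F}_k)\ge p$ for every $k\ge0$.*

Finally, put $\|\tilde G_k\|=\min_{0\le l\le k}\|G_l\|$, and let $K_\epsilon$ be the first index $l$ with $\|G_l\|\le\epsilon$, or $\infty$ if there is none. The events $\{K_\epsilon\le k\}$ and $\{\|\tilde G_k\|\le\epsilon\}$ coincide.

## 3 Global rate from a one-step inequality

As in [10], we consider tolerances in the range

$$0\;<\;\epsilon\;\le\;\frac{\gamma}{\kappa\alpha_0}\rho(\gamma^{-1}\alpha_0)+\frac{\nu\alpha_0}{2\kappa\gamma}. \tag{2}$$

Put $a=\varphi(\kappa\epsilon)$. Condition (2) says that $\gamma^{-1}\alpha_0$ belongs to the set whose infimum is $a$. Hence $0<\gamma a\le\alpha_0$.

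### 3.1 Analysis of a single iteration

Given a realization of Algorithm 2.1, define the potential $w_l=u_l+v_l$, where

$$u_l=\max\left\{0,\ \log_{\gamma/\theta}\frac{\alpha_0}{\alpha_l}\right\},\qquad v_l=\frac{\bar\gamma\,[f(x_l)-f_{\rm low}]+\rho(\alpha_l)}{(1-\bar\theta)\,\rho(a)}.$$

Both terms are non-negative. Since $u_0=0$ and $\rho(\alpha_0)\le\bar\gamma\rho(\gamma^{-1}\alpha_0)$, we have

$$w_l\ge0\quad\text{for all } l,\qquad w_0\le\frac{\beta}{\rho(a)}. \tag{3}$$

The next lemma contains everything we need to know about the algorithm. It involves no probability.

**Lemma 3.1** *Let $\epsilon$ satisfy (2). For every realization of Algorithm 2.1 and every $l$ with $\|g_l\|>\epsilon$,*

$$w_l-w_{l+1}\;\ge\;z_l-p_0 .$$

**Proof.** After an unsuccessful iteration, $f$ is unchanged and $\rho(\alpha_{l+1})\le\bar\theta\rho(\alpha_l)$. After a successful one, $\rho(\alpha_{l+1})\le\bar\gamma\rho(\alpha_l)\le\bar\gamma[f(x_l)-f(x_{l+1})]$. In both cases the numerator of $v_l$ drops by at least $(1-\bar\theta)\rho(\alpha_l)$. Using also $\alpha_{l+1}\ge\theta\alpha_l$ and (1), we get, at every iteration,

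$$v_l-v_{l+1}\;\ge\;\frac{\rho(\alpha_l)}{\rho(a)},\qquad u_l-u_{l+1}\;\ge\;-p_0. \tag{4}$$

Adding these inequalities proves the claim if $z_l=0$ or $\alpha_l\ge a$.

Suppose then that $z_l=1$ and $\alpha_l<a$. Some $d\in D_l$ has $d^\top g_l\le-\kappa\epsilon$. The Lipschitz continuity of $\nabla f$ and the definition of $a$ give

$$f(x_l+\alpha_ld)-f(x_l)\;\le\;-\kappa\epsilon\,\alpha_l+\tfrac12\nu\alpha_l^2\;<\;-\rho(\alpha_l),$$

so the iteration is successful. Since $\gamma\alpha_l<\alpha_0<\alpha_{\max}$, we have $\alpha_l\le\alpha_{l+1}=\gamma\alpha_l<\alpha_0$. Thus $u_l-u_{l+1}=1-p_0$ by (1), while $v_l-v_{l+1}\ge0$ by (4). □

### 3.2 Global rate and worst case complexity

We can now prove Theorem 4.1 of [10].

**Theorem 3.1** *Let $\{\mathfrak{D}_k\}$ be $p$-probabilistically $\kappa$-descent with $p>p_0$, and let $\epsilon$ satisfy (2). If $\delta>0$ and*

$$k\;\ge\;\frac{(1+\delta)\beta}{(p-p_0)\,\rho[\varphi(\kappa\epsilon)]}, \tag{5}$$

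*then*

$$\mathbb{P}\left(\|\tilde G_k\|\le\epsilon\right)\;\ge\;1-\exp\left[-\frac{(p-p_0)^2\delta^2}{2p(1+\delta)^2}\,k\right].$$

**Proof.** Put $S_k=\sum_{l=0}^{k-1}Z_l$ and $\eta=\delta(p-p_0)/(1+\delta)$. On the event $\{\|\tilde G_k\|>\epsilon\}$, summing Lemma 3.1 over $l<k$ and using (3) and (5) gives

$$S_k\;\le\;p_0k+\frac{\beta}{\rho(a)}\;\le\;(p-\eta)k .$$

For $t>0$, Definition 2.1 and the inequality $\mathrm{e}^{-t}\le1-t+t^2/2$ give

$$\mathbb{E}\left(\mathrm{e}^{-tZ_l}\mid\mathcal{F}_l\right)\;\le\;1-p\,(1-\mathrm{e}^{-t})\;\le\;\mathrm{e}^{-pt+pt^2/2}.$$

Conditioning successively on $\mathcal{F}_{k-1},\ldots,\mathcal{F}_0$, we obtain $\mathbb{E}(\mathrm{e}^{-tS_k})\le\mathrm{e}^{(-pt+pt^2/2)k}$. By Markov's inequality,

$$\mathbb{P}\left(\|\tilde G_k\|>\epsilon\right)\;\le\;\mathrm{e}^{t(p-\eta)k}\,\mathbb{E}\left(\mathrm{e}^{-tS_k}\right)\;\le\;\mathrm{e}^{(-\eta t+pt^2/2)k}.$$

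For $t=\eta/p$ the right-hand side is $\exp[-\eta^2k/(2p)]$, as required. □

The familiar forms of the result, Corollary 4.1 and Theorem 4.2 of [10], follow by substitution.

**Corollary 3.1** *Let $\{\mathfrak{D}_k\}$ be $p$-probabilistically $\kappa$-descent with $p>p_0$, and let $\rho(\alpha)=c\,\alpha^2/2$ with $c>0$. If $k\ge4\gamma^2\beta/[c(p-p_0)\alpha_0^2]$, then*

$$\mathbb{P}\left(\|\tilde G_k\|\le\frac{c+\nu}{\kappa}\sqrt{\frac{\beta}{c\,(p-p_0)\,k}}\right)\;\ge\;1-\exp\left[-\frac{(p-p_0)^2}{8p}\,k\right].$$

**Proof.** Here $\rho[\varphi(\kappa\epsilon)]=2c\kappa^2\epsilon^2/(c+\nu)^2$, and (2) reads $\epsilon\le(c+\nu)\alpha_0/(2\kappa\gamma)$. Take $\delta=1$ and let $\epsilon$ be the displayed bound on $\|\tilde G_k\|$. Then (5) is an equality, and (2) is the assumed lower bound on $k$. □

**Corollary 3.2** *Let $\{\mathfrak{D}_k\}$ be $p$-probabilistically $\kappa$-descent with $p>p_0$, and let $\epsilon$ satisfy (2). For every $\delta>0$,*

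$$\mathbb{P}\left(K_\epsilon\le\left\lceil\frac{(1+\delta)\beta}{(p-p_0)\rho[\varphi(\kappa\epsilon)]}\right\rceil\right)\;\ge\;1-\exp\left[-\frac{\beta(p-p_0)\delta^2}{2p(1+\delta)\rho[\varphi(\kappa\epsilon)]}\right].$$

**Proof.** Apply Theorem 3.1 to the least integer $k$ satisfying (5), and bound $k$ from below by (5) in the exponent. □

## 4 Discussion and extensions

### 4.1 Comparison with the original proof

Two standard computations are common to both proofs. They are the Taylor estimate in Lemma 3.1 and the Chernoff argument in Theorem 3.1, which correspond to Lemmas 2.1 and 4.4 of [10]. Bounding $S_k$ on each realization before introducing probability is also the plan of [10].

The saving lies in how that bound is obtained, which is the core of the original proof (Lemmas 4.1 and 4.2 there). Each term of the potential turns one argument about the whole run into a one-step estimate.

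- The term $v_l$ carries $\rho(\alpha_l)$ as a reserve that pays for future contractions. There is then no need to enumerate the successful iterations, sum a geometric series between consecutive ones, or distinguish finitely from infinitely many successes.
- The term $u_l$ records how far the step size has fallen below $\alpha_0$. This replaces the auxiliary indicators, the choice of a last small step, and the product estimate. Because $u_l$ is truncated at zero, neither $\alpha_{\max}$ nor the size of the final step needs separate attention.

The weights are chosen so that both terms pay in the same unit. The two separate counts of [10] then merge into one telescoping sum.

### 4.2 The expected number of iterations

Bounds in expectation for methods of this type are usually obtained by counting [4] or by renewal-reward arguments [3, 7, 9]. Here one follows directly from Lemma 3.1.

**Proposition 4.1** *Let $\{\mathfrak{D}_k\}$ be $p$-probabilistically $\kappa$-descent with $p>p_0$, and let $\epsilon$ satisfy (2). Then*

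$$\mathbb{E}(K_\epsilon)\;\le\;\frac{\beta}{(p-p_0)\,\rho[\varphi(\kappa\epsilon)]}.$$

**Proof.** By Lemma 3.1 and (3), $\sum_{l<k}\mathbf{1}_{\{K_\epsilon>l\}}(Z_l-p_0)\le\beta/\rho(a)$ for every $k$. Since $\{K_\epsilon>l\}\in\mathcal{F}_l$, taking expectations gives $(p-p_0)\sum_{l<k}\mathbb{P}(K_\epsilon>l)\le\beta/\rho(a)$. Let $k\to\infty$. □

### 4.3 Global convergence at the threshold

Almost-sure convergence holds even for $p=p_0$, and is proved in Theorem 3.1 of [10] by a separate argument. The potential gives it as well. Our derivation uses Assumption 2.4, which [10] does not need for this particular statement.

**Proposition 4.2** *If $\{\mathfrak{D}_k\}$ is $p_0$-probabilistically $\kappa$-descent, then $\liminf_{k\to\infty}\|G_k\|=0$ almost surely.*

**Proof.** Fix $\epsilon$ satisfying (2) and an integer $j\ge0$. Let $T$ be the first $l\ge j$ with $\|G_l\|\le\epsilon$, or $\infty$ if there is none. Each $W_l$ is a bounded random variable by (4). By Lemma 3.1, the process $\{W_{\min\{l,T\}}\}_{l\ge j}$ is a non-negative supermartingale, so it converges almost surely to a finite limit [8, Section 5.2].

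On the other hand, (3) and (4) give $\sum_l\rho(\alpha_l)\le\beta$ on every realization. Since $\rho$ is positive and non-decreasing, $\alpha_l\to0$, and hence $w_l\ge u_l\to\infty$. Therefore $T<\infty$ almost surely. Intersecting these events over all $j$ and over a sequence of tolerances tending to zero completes the proof. □

## 5 Concluding remarks

The global rate of direct search based on probabilistic descent rests on a single fact. Until the tolerance is reached, each iteration raises an explicit potential by at most $p_0$, and each iteration with a good direction lowers it by at least $1-p_0$. This recovers the main theorem of [10] with its constants unchanged, including general forcing functions and a finite or infinite $\alpha_{\max}$.

The argument relies on exact function values, since the first inequality in (4) must hold on every realization. We have not examined whether it shortens the high-probability analyses with noisy values, such as [15].
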